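# Limits on the Penalty Parameter of Constraint Dissolving Functions for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel problems whose upper-level objective is $M_f$-Lipschitz and whose lower-level objective is $\mu$-strongly convex, with $L_g$-Lipschitz gradient and a continuously differentiable, $Q_g$-Lipschitz Hessian. Hu, Xiao, Liu and Toh make such a problem unconstrained by applying a Newton step to the lower-level variable and adding a quadratic penalty. Their reformulation is globally exact for penalty parameters $\beta\ge 2M_fQ_g/\mu^3$. We replace the Newton step by an arbitrary deterministic mapping that makes $N$ second-order oracle calls to the lower level and does not use the upper level. For $\kappa=L_g/\mu\ge2$, we prove that the best threshold valid for all such problems, in all dimensions, is
$$\frac{M_fQ_g}{\mu^3}\,N^{-7/2}\exp(-N/\sqrt\kappa),$$
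up to universal constant factors in front and in the exponent. For $N=1$ it is exactly $M_fQ_g/\mu^3$, and the Newton step attains it. Two consecutive Newton steps, in contrast, can create infeasible local minimizers for every $\beta$. We also show that a mapping built from $N$ gradients and Hessian-vector products has no finite uniform threshold once the lower-level dimension reaches $2N+2$.

## 1 Introduction

This paper concerns exact unconstrained reformulations of the bilevel problem
$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^p} f(x,y)\qquad\text{s.t.}\qquad y=y^\star(x):=\arg\min_{z\in\mathbb R^p} g(x,z). \tag{BLO}
$$
We use the problem class of Hu, Xiao, Liu and Toh [14]. The positive constants $M_f,\mu,L_g,Q_g$ are fixed, and we assume throughout that $\kappa:=L_g/\mu\ge2$.

**Assumption 1.1 (Blanket assumptions).**

1. $f$ is $M_f$-Lipschitz.
2. $g$ is twice differentiable, and $\nabla^2_{yy}g\succeq\mu I$ everywhere.
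3. $\nabla g$ is $L_g$-Lipschitz.
4. $\nabla^2_{yy}g$ and $\nabla^2_{xy}g$ are $Q_g$-Lipschitz.
5. $\nabla^2_{yy}g$ is of class $C^1$.

The feasible set is $\mathcal M=\{(x,y):\nabla_yg(x,y)=0\}$. We write $\Phi(x)=f(x,y^\star(x))$.

### 1.1 Existing works

The constraint $\nabla_yg=0$ can be penalized exactly by a norm, at the price of nonsmoothness on $\mathcal M$; see [19] for a recent treatment. Smooth exact penalties go back to Fletcher [13]. Xiao, Liu and Toh [18] obtain them by composing the objective with a *constraint dissolving mapping*. Such a mapping is independent of the objective, fixes feasible points, and reduces infeasibility quadratically near them. For BLO, a mapping $\mathcal A$ acting on the lower-level variable gives
$$
\min_{x,y}\ h(x,y):=f(x,\mathcal A(x,y))+\frac\beta2\|\nabla_yg(x,y)\|^2. \tag{CDB}
$$
The equivalence in [18] is local. Hu, Xiao, Liu and Toh [14, Theorems 3.8 and 3.12] obtain a global one for the Newton mapping
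$$
\mathcal N(x,y)=y-\nabla^2_{yy}g(x,y)^{-1}\nabla_yg(x,y).
$$
They show that for $\mathcal A=\mathcal N$ and $\beta\ge2M_fQ_g/\mu^3$, every stationary point of CDB is stationary for BLO.

Least exact parameters have been studied for given penalty functions, including linear penalties [11] and Fletcher's penalty [12]. We know of no earlier lower bound that applies to every choice of the mapping.

Our tools come from oracle complexity [17]. For convex functions with Lipschitz Hessian, Monteiro and Svaiter [16] obtained the rate $N^{-7/2}$ up to a logarithm, which was removed in [7, 15]. Arjevani, Shamir and Shiff [3] proved that this rate is optimal and also treated strongly convex functions. Recent optimal methods allow inexact Hessians [1, 8], and Doikov [10] gives an explicit method with rate $N^{-3}$.

### 1.2 Motivation

If $\mathcal A$ solves the lower-level problem exactly, then every $\beta>0$ is exact. If $\mathcal A$ evaluates one Hessian, then $2M_fQ_g/\mu^3$ suffices. Since $\beta$ scales the curvature that the penalty adds, it is natural to ask what happens between these extremes:

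*How small can a globally exact penalty parameter be if the mapping may evaluate $g$ and its derivatives $N$ times?*

Convergence rates alone do not answer this question, because the stationary points of $h$ depend on the Jacobian of $\mathcal A$. A solver with acceptance tests need not be continuous in its starting point. Even Nesterov's gradient method can be exponentially sensitive to that point [4]. We will see that a second Newton step is already enough to destroy global exactness.

### 1.3 Contributions

Let $\beta_N$ be the infimum of the parameters that are exact, for all problems satisfying Assumption 1.1 in all dimensions, with some deterministic mapping that makes $N$ second-order calls to $g$ and none to $f$. Section 2.3 gives the precise definition. Our main result (Theorems 3.6 and 4.6) is
$$
\frac{1}{6000}\,N^{-7/2}e^{-32N/\sqrt\kappa}\ \le\ \frac{\mu^3\beta_N}{M_fQ_g}\ \le\ C\,N^{-7/2}e^{-cN/\sqrt\kappa}\qquad(N\ge1), \tag{1.1}
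$$
where $c,C>0$ are universal. Thus the threshold falls polynomially until $N$ is of order $\sqrt\kappa$, and exponentially afterwards. The lower bound uses dimension $p\ge2N+2$. The upper bound holds in every dimension and comes from an explicit $C^1$ mapping that retains the global equivalences of [14].

Three further results explain the role of the Newton mapping.

- **One call.** We prove $\beta_1=M_fQ_g/\mu^3$ (Theorem 3.3). The constant in [14] can therefore be halved, and no one-call mapping has a smaller threshold.
- **Two Newton steps.** On one analytic problem with $n=p=1$, applying $\mathcal N$ twice produces infeasible local minimizers for every $\beta>0$ (Proposition 3.4).
- **Hessian-free mappings.** With $N$ gradients and Hessian-vector products, no finite parameter is exact for all problems of a given dimension $p\ge2N+2$ (Theorem 3.7).

## 2 Preliminaries

### 2.1 Basic notations

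Norms are Euclidean or operator norms, and $D_x,D_y$ denote partial Jacobians.

Replace $f$ and $g$ by
$$
\frac{Q_g}{\mu M_f}\,f\Big(\frac{\mu}{Q_g}(x,y)\Big)\qquad\text{and}\qquad\frac{Q_g^2}{\mu^3}\,g\Big(\frac{\mu}{Q_g}(x,y)\Big),
$$
and rescale $\mathcal A$ accordingly. This changes $\beta$ to $\beta\mu^3/(M_fQ_g)$ and preserves stationarity and the number of oracle calls. **From now on we take $M_f=\mu=Q_g=1$ and $L_g=\kappa$.**

When $x$ is fixed, we omit it and write
$$
H(y)=\nabla^2g(y),\qquad r(y)=\|\nabla g(y)\|,\qquad \nu(y)=H(y)^{-1}\nabla g(y).
$$
Strong convexity gives
$$
\|\nu(y)\|\le r(y),\qquad \tfrac12\|y-y^\star\|^2\le g(y)-g(y^\star)\le\tfrac12r(y)^2. \tag{2.1}
$$
The bounds on the Hessian give
$$
\|\nabla g(y+s)-\nabla g(y)-H(y)s\|\le\min\{\tfrac12\|s\|^2,\ \kappa\|s\|\}. \tag{2.2}
$$
From (2.2) with $s=y^\star-y$, and from the identity $D_y\mathcal N\,s=H^{-1}(D_yH[s])\nu$, we obtain
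$$
\|\mathcal N(y)-y^\star\|\le\tfrac12\|y-y^\star\|^2,\qquad \|D_y\mathcal N(y)\|\le\|\nu(y)\|. \tag{2.3}
$$

### 2.2 Stationarity

Let $\partial$ denote the Clarke subdifferential. If $F$ is $C^1$, then $\partial(f\circ F)(z)\subseteq DF(z)^\top\partial f(F(z))$, with equality when $f$ is Clarke regular [9, Theorem 2.3.10].

Let $\mathcal D_f$ be either $\partial f$ or a conservative field for $f$ [5] with values in the unit ball. Only this norm bound will be used.

**Definition 2.1 ([14]).** A point $(x,y)\in\mathcal M$ is *$\mathcal D_f$-stationary for BLO* if some $(d_x,d_y)\in\mathcal D_f(x,y)$ satisfies
$$d_x-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}d_y=0.$$
When $\mathcal D_f=\partial f$, we simply call it stationary for BLO. A point is *stationary for CDB* if $0\in\partial h(x,y)$.

For a $C^1$ mapping $\mathcal A$, define
$$
\mathcal D_h(x,y)=\left\{\begin{bmatrix}d_x+(D_x\mathcal A)^\top d_y+\beta\nabla^2_{xy}g\,\nabla_yg\\ (D_y\mathcal A)^\top d_y+\beta\nabla^2_{yy}g\,\nabla_yg\end{bmatrix}:\ (d_x,d_y)\in\mathcal D_f(x,\mathcal A(x,y))\right\}. \tag{2.4}
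$$

### 2.3 Schemes and exactness

**Definition 2.2.** An *$N$-call scheme* is a deterministic procedure that knows the dimensions and the constants in Assumption 1.1. Given $(x,y)$, it queries $(g,\nabla g,\nabla^2g)$ at no more than $N$ adaptively chosen points and returns $\mathcal A(x,y)\in\mathbb R^p$. For each admissible $g$, the mapping $\mathcal A$ must be locally Lipschitz and satisfy $\mathcal A(x,y)=y$ on $\mathcal M$.

A scheme has no access to $f$. Its computation between calls is unrestricted. By adding unused calls, we may assume that it makes exactly $N$.

**Definition 2.3.** A parameter $\beta>0$ is *exact* for a scheme if, for all $n,p$ and all $(f,g)$ satisfying Assumption 1.1, every stationary point of CDB is stationary for BLO. We denote by $\beta_N$ the infimum of the parameters that are exact for some $N$-call scheme.

## 3 Theoretical properties

### 3.1 Conditions for exactness

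We begin with a sufficient condition. It involves the Jacobian of $\mathcal A$ only in the Newton direction.

**Proposition 3.1.** *Suppose $\mathcal A$ is $C^1$, equals $y$ on $\mathcal M$, and satisfies*
$$
\|D_y\mathcal A\,\nu\|\le\rho\,r^2\quad\text{on }\mathbb R^n\times\mathbb R^p. \tag{3.1}
$$
*Then the following hold for every $\beta>\rho$.*

*(a) We have $\|\mathcal A(x,y)-y^\star(x)\|\le\rho r^2/2$, and BLO and CDB have the same global minimizers.*

*(b) A point is $\mathcal D_f$-stationary for BLO if and only if $0\in\mathcal D_h$ there.*

*(c) Every stationary point of CDB is stationary for BLO. The converse holds if $f$ is Clarke regular.*

*Proof.* (a) Fix $x$ and $y$. The lower-level gradient is a $C^1$ diffeomorphism of $\mathbb R^p$, so $\nabla g(y_t)=t\nabla g(y)$ defines a $C^1$ path from $y_0=y^\star$ to $y_1=y$. For $t>0$, its velocity is $\nu(y_t)/t$, and $r(y_t)=tr(y)$. By (3.1),
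$$\Big\|\frac{d}{dt}\mathcal A(x,y_t)\Big\|\le\rho t\,r(y)^2.$$
Integration gives the first claim. Hence $h\ge\Phi+(\beta-\rho)r^2/2$. Since $h=\Phi$ on $\mathcal M$, the global minimizers coincide.

(b) The inner product of $\nu$ with the second block of (2.4) is at least $(\beta-\rho)r^2$. Thus $0\in\mathcal D_h$ is possible only on $\mathcal M$. By (a), the mappings $\mathcal A$ and $(x,y)\mapsto y^\star(x)$ have the same derivative on $\mathcal M$, namely
$$D_y\mathcal A=0,\qquad (D_x\mathcal A)^\top=-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}.$$
Substituting these into (2.4) gives the condition in Definition 2.1.

(c) Take $\mathcal D_f=\partial f$. The chain rule gives $\partial h\subseteq\mathcal D_h$, with equality for regular $f$. Now apply (b). ∎

Part (a) also shows that $(x,y)\mapsto(x,\mathcal A(x,y))$ is a constraint dissolving mapping in the sense of [14]. The next proposition shows that an error bound of this form is necessary.

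**Proposition 3.2.** *Suppose $\beta$ is exact for a scheme, and $g$ is admissible and independent of $x$. Then*
$$
\|\mathcal A(0,y)-y^\star\|\le\frac\beta2\,r(y)^2\qquad\text{for all }y. \tag{3.2}
$$

*Proof.* For a unit vector $\xi$ and $\epsilon\in(0,1)$, consider the smooth, 1-Lipschitz function
$$
f(x,y)=\epsilon\sqrt{1+\|x\|^2}-\frac{1-\epsilon}{\epsilon}\tanh\big(\epsilon\langle\xi,y-y^\star\rangle\big).
$$
The second term is bounded and $r(y)\ge\|y-y^\star\|$, so $h$ is coercive and has a global minimizer. That minimizer is stationary and therefore feasible. Since $h\ge\epsilon$ on $\mathcal M$, we get $h(0,y)\ge\epsilon$ for every $y$. Equivalently,
$$
\frac{1-\epsilon}{\epsilon}\tanh\big(\epsilon\langle\xi,\mathcal A(0,y)-y^\star\rangle\big)\le\frac\beta2r(y)^2.
$$
The mapping $\mathcal A$ does not depend on $\epsilon$ or $\xi$. Let $\epsilon\to0$ and maximize over $\xi$. ∎

### 3.2 One and two Newton steps

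The upper bound in the next theorem is implicit in the proof of [14, Theorem 3.12]. The new part is its optimality among all one-call schemes.

**Theorem 3.3.** *Every $\beta>1$ is exact for $\mathcal N$, and $\beta_1=1$.*

*Proof.* By (2.1) and (2.3), $\mathcal N$ satisfies (3.1) with $\rho=1$. This proves the first claim.

Now let $\beta$ be exact for a one-call scheme. Take $n=p=1$ and the input $(0,0)$. The $y$-coordinate $z$ of the query does not depend on $g$. Fix $\epsilon\in(0,\frac12]$ and put $a=1+\epsilon$. For small $t>0$, we construct admissible functions $g_\pm(y)$ that give the same oracle answer and satisfy $|g_\pm'(0)|=t$. The scheme returns the same point for both, so (3.2) forces their minimizers to satisfy
$$
|y_+^\star-y_-^\star|\le\beta t^2. \tag{3.3}
$$

Suppose $z\ne0$. Choose a smooth, compactly supported $\varphi$ that equals $y$ near $0$ and vanishes near $z$. For small $t$, the functions $g_\pm=\frac a2y^2\pm t\varphi(y)$ are admissible and have minimizers $\mp t/a$. This contradicts (3.3) as $t\to0$.

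Hence $z=0$. Define $g_\pm$ by $g_\pm(0)=0$ and
$$
g_\pm'(y)=-t+ay\pm\epsilon^2\big(1-\cos(y/\epsilon)\big).
$$
Then $1\le g_\pm''\le2$ and $|g_\pm'''|\le1$, and the oracle answers at $0$ agree. The minimizers are
$$y^\star_\pm=\frac ta\mp\frac{t^2}{2a^3}+O(t^3).$$
Letting $t\to0$ in (3.3) gives $\beta\ge a^{-3}$. Finally, let $\epsilon\to0$. ∎

A second Newton step improves the local error from $O(r^2)$ to $O(r^4)$. It can nevertheless leave no exact parameter at all.

**Proposition 3.4.** *Let $n=p=1$, $f(x,y)=y$ and $g(x,y)=y^2-\cos y$, so that Assumption 1.1 holds with $\kappa=3$. Let $\mathcal A(x,y)=\mathcal N(x,\mathcal N(x,y))$. For every $\beta>0$, the function $h$ has local minimizers arbitrarily far from $\mathcal M=\{y=0\}$.*

*Proof.* All functions are independent of $x$. We have
$$
\mathcal N(y)=\frac{y\cos y-\sin y}{2+\cos y},\qquad \mathcal N'(y)=-\frac{(2y+\sin y)\sin y}{(2+\cos y)^2},
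$$
and
$$
h'(y)=g'(y)\left[\beta g''(y)-\frac{\sin y}{g''(y)^2}\,\mathcal N'(\mathcal N(y))\right].
$$
For $k\ge1$, let $I_k=[2\pi k+\frac\pi3,\,2\pi k+\frac\pi2]$. On $I_k$ we have $g'>0$, $g''\le3$ and $\sin y/(g'')^2\ge1/18$.

At the right endpoint, $\mathcal N=-1/2$. Since $\mathcal N'(-1/2)<0$, we have $h'>0$ there. At the left endpoint, $\mathcal N(y)=(y-\sqrt3)/5\ge k$. Hence $\mathcal N(I_k)\supseteq[0,k]$.

Choose $z>0$ with $\sin z=-1$ so large that $\mathcal N'(z)=(2z-1)/4>54\beta$. For every $k\ge z$, some $y_k\in I_k$ satisfies $\mathcal N(y_k)=z$, and then $h'(y_k)<0$. Thus $h$ has a local minimizer between $y_k$ and the right endpoint of $I_k$. ∎

### 3.3 Lower bounds for general schemes

By (3.2), we need a function that is hard to minimize although its initial gradient is small. We use a chain with hidden directions and flat zones, following [2, 3, 17]. In the strongly convex chain of [3], the initial gradient exceeds the distance to the minimizer by a factor of order $\sqrt N$. This would cost a factor of $N$ in (3.2). We avoid the loss by weighting the ends of the chain. A specially weighted first link also appears in the nonconvex construction of [6].

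Set
$$
\ell=1+\min\{N,\sqrt\kappa/16\},\qquad q=1-1/\ell,
$$
and let $m_0=m_N=\ell$ and $m_i=1$ for $0<i<N$. Given $U>0$ and orthonormal vectors $e_0,\dots,e_N\in\mathbb R^p$, put
$$
b_i=\frac{e_i}{\sqrt{m_i}}-\frac{e_{i+1}}{\sqrt{m_{i+1}}},\qquad \delta_i=\frac{Uq^i}{\ell}\qquad(0\le i<N).
$$
Let $\psi\in C^\infty(\mathbb R)$ satisfy
$$
\psi(0)=\psi'(0)=0,\qquad\psi'(1)=1,\qquad0\le\psi''\le2,\qquad|\psi'''|\le5, \tag{3.4}
$$
and define
$$
g(y)=\frac12\|y\|^2-(1+q)\sqrt\ell\,U\langle e_0,y\rangle+\ell^2q\sum_{i=0}^{N-1}\delta_i^2\,\psi\!\left(\frac{\langle b_i,y\rangle}{\delta_i}\right). \tag{3.5}
$$

**Lemma 3.5.** *The function (3.5) satisfies $I\preceq\nabla^2g\preceq\kappa I$, and its Hessian is Lipschitz with constant $30\ell^3/(Uq^N)$. Moreover,*
$$
r(0)\le2\sqrt\ell\,U,\qquad\langle e_N,y^\star\rangle=\sqrt\ell\,Uq^N.
$$

*Proof.* Since $m_i\ge1$, we have $\|b_i\|\le\sqrt2$ and $\sum_ib_ib_i^\top\preceq4I$. The Hessian is
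$$
\nabla^2g(y)=I+\ell^2q\sum_i\psi''(\langle b_i,y\rangle/\delta_i)\,b_ib_i^\top.
$$
Its eigenvalues lie between $1$ and $1+8\ell(\ell-1)$. Because $\kappa\ge2$,
$$8\ell(\ell-1)\le\kappa/32+\sqrt\kappa/2\le\kappa/2\le\kappa-1.$$
Its Lipschitz constant is at most $4\ell^2q\cdot5\sqrt2/\delta_{N-1}\le30\ell^3/(Uq^N)$. Also, $r(0)=(1+q)\sqrt\ell\,U$.

Let $\bar y=U\sum_{i=0}^N\sqrt{m_i}\,q^ie_i$. Then $\langle b_i,\bar y\rangle=\delta_i$, so
$$
\nabla g(\bar y)=\bar y-(1+q)\sqrt\ell\,Ue_0+\ell U\sum_{i=0}^{N-1}q^{i+1}b_i.
$$
Its components along $e_0$, along $e_i$ for $0<i<N$, and along $e_N$ are respectively
$$
\sqrt\ell\,U\big(1-(1+q)+q\big),\qquad Uq^i\big(1+\ell(q-1)\big),\qquad \sqrt\ell\,Uq^N-\sqrt\ell\,Uq^N.
$$
All three vanish. Hence $\bar y=y^\star$. ∎

**Theorem 3.6.** *If $\beta$ is exact for an $N$-call scheme, even just on the problems with fixed dimensions $n\ge1$ and $p\ge2N+2$, then*
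$$
\beta\ge\frac1{6000}\,N^{-7/2}e^{-32N/\sqrt\kappa}.
$$

*Proof.* Choose $\psi''$ smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $2$ on $[\frac34,\infty)$, with slope at most $5$ and with $\psi''(t)+\psi''(1-t)=2$. Integrating twice from $0$ gives a function $\psi$ that satisfies (3.4) and vanishes near $0$. Take $U=30\ell^3q^{-N}$. By Lemma 3.5, $g$ is admissible for every orthonormal family $(e_i)$.

We choose this family while running the scheme on the input $(0,0)$. Let $z_k$ be the $y$-part of its $k$th query. For $k=1,\dots,N$, choose a unit vector $e_{k-1}$ orthogonal to $z_1,\dots,z_k$ and to $e_0,\dots,e_{k-2}$. Answer the query using (3.5) with the sum restricted to $i\le k-2$. This expression involves only vectors already chosen.

Let $z_{N+1}$ be the output. Choose a unit vector $e_N$ orthogonal to $z_1,\dots,z_{N+1}$ and to $e_0,\dots,e_{N-1}$. There are at most $2N+1$ linear conditions at each stage, so all these choices are possible.

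For $i\ge k-1$ we have $\langle b_i,z_k\rangle=0$, so the omitted terms vanish near $z_k$. Every answer is therefore the true answer for the final function $g$, and $\mathcal A(0,0)=z_{N+1}$. Since $z_{N+1}\perp e_N$, Lemma 3.5 gives
$$\|\mathcal A(0,0)-y^\star\|\ge\sqrt\ell\,Uq^N.$$
The proof of Proposition 3.2 does not change the dimensions, so (3.2) yields
$$
\beta\ge\frac{2\sqrt\ell\,Uq^N}{4\ell U^2}=\frac{q^N}{2\sqrt\ell\,U}. \tag{3.6}
$$
With our choice of $U$, the right-hand side is $q^{2N}/(60\ell^{7/2})$. Finally, $\ell\le2N$ and
$$
q^{-2N}=\Big(1+\frac1{\ell-1}\Big)^{2N}\le\exp\Big(2+\frac{32N}{\sqrt\kappa}\Big).
$$
The claim follows from $60\cdot2^{7/2}e^2<6000$. ∎

The same chain shows that the linear solve in $\mathcal N$ cannot be replaced by a dimension-independent number of matrix-vector products. A *Hessian-free call* returns either $(g,\nabla g)$ at one point, or the product of $\nabla^2g$ at one point with one vector.

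**Theorem 3.7.** *Fix $n\ge1$ and $p\ge2N+2$. For a scheme that makes $N$ Hessian-free calls, no finite $\beta$ is exact on all problems of these dimensions. This remains true if $g$ is restricted to quadratic functions.*

*Proof.* Take $\psi(t)=t^2/2$, which satisfies (3.4). Then (3.5) is quadratic, so it is admissible for every $U>0$.

Repeat the preceding construction. For a gradient call, let $z_k$ be the $y$-part of the query point. For a product call, let it be the $y$-part of the vector; the point is irrelevant because the Hessian is constant. In both cases, terms with $\langle b_i,z_k\rangle=0$ contribute nothing to the answer. Hence (3.6) holds for every $U>0$. Let $U\to0$. ∎

Since $p+1$ Hessian-free calls suffice to compute $\mathcal N$, the number needed for a finite threshold is of order $p$.

**Remark 3.8.** Proposition 3.2 uses only that global minimizers of $h$ are feasible when $f$ is smooth. The lower bounds in Theorems 3.3, 3.6 and 3.7 therefore hold under this weaker requirement. In Theorem 3.6 the omitted terms vanish in a neighborhood of each query, so that bound also holds if a call returns derivatives of every order.

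## 4 Algorithmic design

We now construct a scheme that matches Theorem 3.6. It has three stages.

1. An accelerated iteration takes every $y$ with $r(y)\le2R$ into the region of quadratic convergence. It depends differentiably on $y$, although its Jacobian may be very large.
2. A few Newton steps shrink this Jacobian doubly exponentially.
3. A cutoff returns the mapping to the identity where $r(y)$ is large. There, a penalty parameter of order $1/R$ is already sufficient.

### 4.1 A differentiable accelerated scheme

Fix $R\ge1$ and put $\omega_0=128R^2$. As long as $\omega_k>1$, define
$$
\lambda_k=\min\{2\kappa,\omega_k^{2/7}\},\qquad\theta_k=\frac1{3\sqrt{\lambda_k}},\qquad\omega_{k+1}=(1-\theta_k)\omega_k.
$$
Set $\sigma_k=0$ if $\lambda_k=2\kappa$, and $\sigma_k=1$ otherwise. Let $K$ be the first index with $\omega_K\le1$, and put
$$B=9R^2,\qquad P=B^{5K}.$$
Let $J\ge2$ be the smallest integer with $2^{2^{J-1}}\ge2P^2R$. All these parameters depend only on $R$ and $\kappa$.

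Fix also a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[4,\infty)$ and $|\chi'|\le\frac12$.

**Algorithm 1** (Evaluation of $\mathcal A_R(x,y)$; the variable $x$ is held fixed).

1. Set $u_0=v_0=y$.
2. For $k=0,\dots,K-1$, write $(u,v,\lambda,\theta,\sigma)=(u_k,v_k,\lambda_k,\theta_k,\sigma_k)$ and compute
$$
\begin{aligned}
z&=\frac{u+\theta v}{1+\theta},& d&=-(H(z)+\lambda I)^{-1}\nabla g(z),\\
\Lambda&=\sqrt{\lambda^2+\sigma\|d\|^2},& s&=-(H(z)+\Lambda I)^{-1}\nabla g(z),\\
w&=z+s,& G&=\nabla g(w).
\end{aligned}
$$
With $\gamma=\lambda/\Lambda$, $\alpha=\gamma\theta$ and $\tau=\alpha+\gamma(1-\alpha)$, set
$$
u_{k+1}=(1-\tau)u+\tau w,\qquad v_{k+1}=(1-\alpha)v+\alpha(w-G).
$$
3. Put $T(y)=v_K$. Apply $J$ Newton steps to $T(y)$, and call the result $S(y)$.
4. Return $\mathcal A_R(x,y)=y+\chi\big(r(y)^2/R^2\big)\,(S(y)-y)$.

Step 2 is a strongly convex form of Monteiro–Svaiter acceleration [16], with the momentum damping of Carmon et al. [7]. Predetermined regularization was used in [15]. We use an explicit formula for $\Lambda$ so that the iteration contains no search and no test on oracle answers.

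Since $\nabla_yg$ and $\nabla^2_{yy}g$ are $C^1$ and $\Lambda\ge\lambda\ge1$, the mapping $\mathcal A_R$ is $C^1$ in $(x,y)$. If $y=y^\star$, every iterate equals $y^\star$. The first call is made at $z=y$ and supplies $r(y)$. Hence Algorithm 1 is a $(2K+J)$-call scheme.

**Lemma 4.1.** *There is a universal constant $C_0$ such that*
$$
2K+J\le C_0\,\Gamma(R),\qquad\text{where }\ \Gamma(R):=\sqrt\kappa\,\log\big(1+R^{2/7}/\sqrt\kappa\big).
$$

*Proof.* Put $t_k=\omega_k^{1/7}$, so $t_0=2R^{2/7}$. We have $\theta_k\ge\frac16\big(\frac1{2\sqrt\kappa}+\frac1{t_k}\big)$ and $t_{k+1}\le(1-\theta_k/7)t_k$. Therefore
$$
t_{k+1}+2\sqrt\kappa\le\Big(1-\frac1{84\sqrt\kappa}\Big)(t_k+2\sqrt\kappa).
$$
Since every $t_k$ is positive, this gives $K\le84\,\Gamma(R)$.

By concavity of the logarithm,
$$\Gamma(R)\ge\log(1+R^{2/7})\ge\max\{\log2,\tfrac27\log R\}.$$
Thus $\log(2P^2R)=O(\Gamma(R)^2)$, and $J\le2+\log_2\log_2(2P^2R)=O(\Gamma(R))$, with universal constants. ∎

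To analyze Step 2, define
$$
E(u,v)=g(u)-g(y^\star)+\tfrac12\|v-y^\star\|^2,\qquad\Omega=\{y:E(y,y)\le4R^2\}.
$$
The set $\Omega$ is convex. By (2.1), it contains every $y$ with $r(y)\le2R$.

**Lemma 4.2.** *If $y\in\Omega$, then $E(u_k,v_k)\le\omega_k/32$ for $0\le k\le K$. In particular, $\|T(y)-y^\star\|\le1/4$.*

*Proof.* We may assume $g(y^\star)=0$. Consider one iteration, and note that $\gamma,\alpha,\tau\in[0,1]$.

Diagonalizing $H(z)$ shows that $\gamma\|d\|\le\|s\|\le\|d\|$. Consequently,
$$
\|s\|^2\ge\gamma^2(\Lambda^2-\lambda^2)=\lambda^2(1-\gamma^2)\ge\lambda^2(1-\gamma). \tag{4.1}
$$
Next, $G+\Lambda s=\nabla g(z+s)-\nabla g(z)-H(z)s$. If $\sigma=1$, then $\|s\|\le\Lambda$. If $\sigma=0$, then $\Lambda=2\kappa$. In both cases (2.2) gives $\|G+\Lambda s\|\le\Lambda\|s\|/2$, and hence
$$
\langle G,s\rangle\le-\tfrac12\Lambda\|s\|^2,\qquad\|G\|\le\tfrac32\Lambda\|s\|. \tag{4.2}
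$$

Strong convexity gives $0\ge g(w)+\langle G,y^\star-w\rangle+\frac12\|y^\star-w\|^2$, that is,
$$\tfrac12\|w-G-y^\star\|^2\le\tfrac12\|G\|^2-g(w).$$
Using also $\|v-w+G\|^2\ge\|G\|^2+2\langle G,v-w\rangle$, we obtain
$$
\begin{aligned}
\tfrac12\|v_{k+1}-y^\star\|^2
&=\tfrac{1-\alpha}2\|v-y^\star\|^2+\tfrac\alpha2\|w-G-y^\star\|^2-\tfrac{\alpha(1-\alpha)}2\|v-w+G\|^2\\
&\le\tfrac{1-\alpha}2\|v-y^\star\|^2-\alpha g(w)+\tfrac{\alpha^2}2\|G\|^2-\alpha(1-\alpha)\langle G,v-w\rangle.
\end{aligned}
$$
By convexity,
$$
\begin{aligned}
g(u_{k+1})&\le(1-\alpha)g(u)+\alpha g(w)+\gamma(1-\alpha)\big(g(w)-g(u)\big)\\
&\le(1-\alpha)g(u)+\alpha g(w)-\gamma(1-\alpha)\langle G,u-w\rangle.
\end{aligned}
$$
Add these two bounds and use $(u-w)+\theta(v-w)=-(1+\theta)s$. With $E_k=E(u_k,v_k)$, this gives
$$
E_{k+1}\le(1-\alpha)E_k+\gamma(1-\alpha)(1+\theta)\langle G,s\rangle+\tfrac{\alpha^2}2\|G\|^2.
$$
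Here $(1-\alpha)(1+\theta)\ge1-\theta^2\ge8/9$, $\gamma\Lambda=\lambda$ and $\theta^2\lambda=1/9$. By (4.2), the last two terms sum to at most
$$\big(-\tfrac49+\tfrac18\big)\lambda\|s\|^2\le-\tfrac14\lambda\|s\|^2.$$
Now (4.1) yields
$$
E_{k+1}\le(1-\gamma\theta)E_k-(1-\gamma)\lambda^3/4. \tag{4.3}
$$

We have $E_0\le\omega_0/32$. Suppose $E_k\le\omega_k/32$. If $\sigma=0$, then $\gamma=1$. If $\sigma=1$, then $\theta\omega_k=\lambda^3/3$, so $\lambda^3/4\ge\theta\omega_k/32$. In both cases (4.3) gives $E_{k+1}\le(1-\theta)\omega_k/32=\omega_{k+1}/32$. The last assertion follows from $\omega_K\le1$. ∎

### 4.2 Controlling the Jacobian

A crude bound on the Jacobian of $T$ is enough. What matters is that its growth factor per iteration is independent of $\kappa$.

**Lemma 4.3.** *For every $y\in\Omega$, we have $\|D_yT(y)\|\le P$.*

*Proof.* Consider one iteration and write $H=H(z)$. By Lemma 4.2 and (2.1), the points $u,v,z$ lie within $\sqrt8R$ of $y^\star$. By (2.2), $\|\nabla g(z)-H(z-y^\star)\|\le4R^2$. Since $\|(H+\lambda I)^{-1}H\|\le1$ and $\|(H+\lambda I)^{-1}\|\le1/2$, it follows that $\|d\|\le5R^2$. Also $\lambda\le\omega_0^{2/7}\le4R^2$. Thus
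$$
\|d\|,\ \|s\|,\ \Lambda,\ \|u-v\|\le B,\qquad\|w-u\|,\ \|w-v\|\le2B,\qquad\|G\|\le\tfrac32B^2.
$$

Let a dot denote differentiation in a direction $(\dot u,\dot v)$ with $\|\dot u\|,\|\dot v\|\le1$. Then $\|\dot z\|\le1$ and $\|\dot H\|\le1$. Differentiating the first linear system gives
$$(H+\lambda I)\dot d=-H\dot z-\dot Hd.$$
Hence $\|\dot d\|\le2B$. It follows that $|\dot\Lambda|,|\dot\gamma|,|\dot\alpha|\le2B$ and $|\dot\tau|\le4B$.

The second linear system gives
$$
(H+\Lambda I)\dot s=-H\dot z-(\dot H+\dot\Lambda I)s. \tag{4.4}
$$
The last term has norm at most $3B^2$. Therefore $\|\dot s\|\le4B^2$ and $\|\dot w\|\le5B^2$.

Rearranging (4.4) gives $H\dot w=-\Lambda\dot s-(\dot H+\dot\Lambda I)s$, so $\|H\dot w\|\le7B^3$. This lets us bound $\dot G$ without using $\kappa$:
$$
\|\dot G\|=\|H(w)\dot w\|\le\|H\dot w\|+\|s\|\,\|\dot w\|\le12B^3.
$$
Finally,
$$
\begin{aligned}
\|\dot u_{k+1}\|&\le1+5B^2+8B^2,\\
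\|\dot v_{k+1}\|&\le1+5B^2+12B^3+2B\big(2B+\tfrac32B^2\big).
\end{aligned}
$$
Both are at most $25B^3\le B^5$, since $B\ge9$. The chain rule over the $K$ iterations proves the claim. ∎

**Lemma 4.4.** *If $r(y)\le2R$, then $\|S(y)-y^\star\|\le1/4$ and $\|D_yS(y)\|\le r(y)/R$.*

*Proof.* Let $y_0=T(y)$, $y_{j+1}=\mathcal N(y_j)$ and $\epsilon_j=2\|y_j-y^\star\|$. Since $T(y^\star)=y^\star$ and $\Omega$ is convex, Lemmas 4.2 and 4.3 give
$$\epsilon_0\le\min\{1/2,\ 2P\,r(y)\}.$$
By (2.3), $\epsilon_{j+1}\le\epsilon_j^2$, so $\epsilon_j\le2^{-2^j}$. This proves the first claim.

Again by (2.3), $\|D_y\mathcal N(y_j)\|\le\|y_{j+1}-y_j\|\le\epsilon_j$. Since $J\ge2$,
$$
\|D_yS(y)\|\le P\prod_{j=0}^{J-1}\epsilon_j\le P\epsilon_0\epsilon_{J-1}\le2P^2\,2^{-2^{J-1}}r(y)\le\frac{r(y)}R.\qquad∎
$$

### 4.3 The matching upper bound

It remains to check that the cutoff creates no stationary points.

**Proposition 4.5.** *The mapping $\mathcal A_R$ satisfies (3.1) with $\rho=5/R$. Hence all conclusions of Proposition 3.1 hold for $\beta>5/R$.*

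*Proof.* The derivative of $r^2$ in the direction $\nu$ is $2r^2$. With $\chi$ and $\chi'$ evaluated at $r^2/R^2$, we get
$$
D_y\mathcal A_R\,\nu=(1-\chi)\nu+\chi\,D_yS\,\nu+\frac{2r^2}{R^2}\chi'\,(S-y).
$$
The first term vanishes unless $r\ge R$, in which case its norm is at most $r\le r^2/R$. The other two terms vanish unless $r\le2R$. In that case Lemma 4.4 bounds the second by $r^2/R$. It also gives $\|S-y\|\le\frac14+2R\le3R$, which bounds the third by $3r^2/R$. ∎

**Theorem 4.6.** *For every $N\ge1$,*
$$
\beta_N\le5C_0^{7/2}\,N^{-7/2}\exp\Big(-\frac{7N}{4C_0\sqrt\kappa}\Big).
$$
*For every $\beta$ above this bound, the conclusions of Proposition 3.1 hold for an $N$-call scheme whose mapping is $C^1$.*

*Proof.* If $N<C_0$, the right-hand side exceeds $5\exp(-7/(4\sqrt2))>1$, and we use $\mathcal N$.

If $N\ge C_0$, choose $R$ with $\Gamma(R)=N/C_0$. Since $\Gamma(1)\le1$, we have $R\ge1$. By Lemma 4.1, Algorithm 1 makes at most $N$ calls. Put $t=N/(C_0\sqrt\kappa)$. The inequality $e^t-1\ge te^{t/2}$ gives
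$$
R^{2/7}=\sqrt\kappa\,(e^t-1)\ge\frac N{C_0}\,e^{t/2}.
$$
Thus $5/R$ is at most the stated bound, and Proposition 4.5 applies. ∎

Theorems 3.6 and 4.6 prove (1.1). When they are solved for $N$, the two bounds differ only by a universal factor.

**Corollary 4.7.** *Let $0<\varepsilon\le1$. The least $N$ for which some $N$-call scheme has the exact parameter $\varepsilon$, that is, $\varepsilon M_fQ_g/\mu^3$ in the original units, is*
$$
\Theta\left(\sqrt\kappa\,\log\Big(1+\frac{\varepsilon^{-2/7}}{\sqrt\kappa}\Big)\right).
$$

*Proof.* For the upper bound, take $R=6/\varepsilon$ in Proposition 4.5. By Lemma 4.1, the number of calls is at most $C_0\Gamma(6/\varepsilon)\le2C_0\Gamma(1/\varepsilon)$.

For the lower bound, put $t=N/\sqrt\kappa$. Theorem 3.6 gives $\varepsilon^{-2/7}\le13Ne^{10t}$. Therefore
$$1+\varepsilon^{-2/7}/\sqrt\kappa\le1+13te^{10t}\le e^{23t},$$
so $N\ge\Gamma(1/\varepsilon)/23$. ∎

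## 5 Conclusion

We have determined, up to a universal factor, how many lower-level oracle calls a deterministic mapping independent of $f$ needs in order to make a prescribed penalty parameter exact over the class of [14], for $\kappa\ge2$. The Newton mapping is optimal among one-call mappings. Smaller thresholds can be reached with more calls, at the rate (1.1), whereas simply applying the Newton step twice can destroy global exactness. Hessian-free mappings need a number of calls proportional to the lower-level dimension to have any finite uniform threshold.

These results concern exactness. We do not claim that a smaller parameter reduces the total cost of solving BLO. The exact values of $\beta_N$ for $N\ge2$, the best constant in the exponent of (1.1), and the best threshold in a fixed dimension much smaller than $N$ remain open.

## References

[1] A. Agafonov, A. Ashabokov, A. D'yakonov, M. Takáč, A. Gasnikov and D. Kamzolov. Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness. arXiv:2609.32977, 2026.

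[2] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. *ICML*, 2017.

[3] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178, 2019.

[4] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[5] J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 188, 2021.

[6] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, 185, 2021.

[7] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.

[8] L. Chen, C. Liu, L. Luo, J. C. S. Lui and J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.

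[9] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[10] N. Doikov. Primal acceleration of Newton's method. arXiv:2608.21359, 2026.

[11] M. V. Dolgopolik. A unifying theory of exactness of linear penalty functions. *Optimization*, 65, 2016.

[12] R. Estrin, M. P. Friedlander, D. Orban and M. A. Saunders. Implementing a smooth exact penalty function for equality-constrained nonlinear optimization. *SIAM Journal on Scientific Computing*, 42, 2020.

[13] R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*, North-Holland, 1970.

[14] X. Hu, N. Xiao, X. Liu and K.-C. Toh. An improved unconstrained approach for bilevel optimization. *SIAM Journal on Optimization*, 33, 2023. Theorem numbers refer to the arXiv version.

[15] D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.

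[16] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23, 2013.

[17] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] N. Xiao, X. Liu and K.-C. Toh. Dissolving constraints for Riemannian optimization. *Mathematics of Operations Research*, 49, 2024.

[19] Y. Zheng, J. Li and Q. Li. Exact-penalty prox-linear methods for bilevel optimization with $\ell_1$ lower-level gradient penalty. arXiv:2606.01055, 2026.
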